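\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\game}[1]{{\cal G}\langle #1\rangle}

\begin{document}

\title{Strategies in Ulam's Game Give Binary Fixed-Order Protocols\\
with the Optimal Error Threshold $1/(3k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Peczarski converted lie-proof strategies in a generalized Ulam's game into protocols for $k$ processors connected by noisy binary channels. His guaranteed fraction of tolerated errors is $O(1/k^2)$. Later work reached the order $1/k$, but the exact binary threshold was known only for $k=2$. We show that, for deterministic protocols with a fixed order of transmissions on a complete network, the worst-case threshold is exactly $1/(3k)$ for every $k\ge2$. A strategy with $n$ questions, which need not tolerate any lies, gives a protocol that survives $l$ bit inversions and sends at most $(1+\varepsilon)3kl+Ckn$ bits. Here $C$ depends only on $\varepsilon$. In general neither the coefficient $3k$ nor the order $kn$ can be lowered. We also find the threshold of every connected undirected network. These protocols use exhaustive search. On the complete network, for fixed $\varepsilon$ and with oracle access to the strategy, polynomial time is possible if $Ckn$ is replaced by $O(kn^5)$.
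\end{abstract}

\section{Introduction}

Processors $P_1,\ldots,P_k$, where $k\ge2$, hold inputs $x_1,\ldots,x_k$ from finite sets, and each of them has to learn $f(x_1,\ldots,x_k)$. They use point-to-point binary channels without feedback. Unless a network is specified, every two processors are linked. Our protocols are deterministic and have a \emph{fixed order}: the number of bits, and the sender and receiver of each bit, are prescribed in advance. An adversary who knows all the inputs may invert bits. A protocol is \emph{proof against $l$ errors} if all processors output the value of $f$ whenever at most $l$ bits in the whole network are inverted. We ask how large a fraction of the communication $l$ can be.

Peczarski \cite{Pec} approached this question through a game in which Paul finds the value of $f$ by questioning a liar about single arguments. His main theorem says that lie-proof strategies and error-proof protocols can be converted into each other. A strategy with $q$ questions that tolerates $l$ lies becomes a protocol with at most $k(4k-3)q$ bits that tolerates $l/4$ errors. The guaranteed fraction is therefore
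\begin{equation}\label{old}
\frac{l}{4k(4k-3)q}=O(1/k^2).
\end{equation}
The existence of short lie-proof strategies was left as a conjecture.

The two-party problem has since been solved. Schulman \cite{Sch} tolerated the fraction $1/240$, and Braverman and Rao \cite{BR} any fraction below $1/8$. Efremenko, Gelles and Haeupler \cite{EGH} proved that $1/6$ cannot be exceeded. Gupta and Zhang \cite{GZ1,GZ2} approached $1/6$ with randomized protocols. For many parties, Jain, Kalai and Lewko \cite{JKL} obtained the optimal order $\Theta(1/k)$; see also \cite{LV}. Hoza and Schulman \cite{HS} obtained this order on every connected undirected network. These results leave a constant factor undetermined. As far as we know, the binary threshold was not known for any $k\ge3$.

We replace (\ref{old}) by $(1-\varepsilon)/(3k)$, and $1/(3k)$ is the limit already for the sum modulo $3$. Our conversion starts from a strategy with $n$ questions for the game without lies, so it needs no conjecture. It sends $O(kn)$ bits, with a constant that depends on $\varepsilon$ but not on $k$. This length is necessary for some functions. For others it may exceed the noiseless communication by a factor of order $k$, so we do not claim to improve the rate in \cite{JKL}. The precise statement is Theorem~\ref{main}. Theorem~\ref{net} treats other undirected networks. Theorem~\ref{fast} gives polynomial running time at the price of a polynomially longer protocol.

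The construction has three layers. The lowest is a deterministic version of the message exchange of Gupta and Zhang, which returns a guess together with its reliability. The second carries such guesses along edge-disjoint paths between $P_1$ and the other processors. In the third, $P_1$ plays the part of Paul and keeps reporting how sure he is of the result. The reports let us charge the errors needed to mislead Paul and the errors needed to mislead his listeners to disjoint periods of time. This is why passing everything through one processor costs no constant factor.

Throughout, $K\ge8$ is an integer and $\alpha=1-1/K$.

\section{Tree Code}

\begin{definition}[\cite{Sch}]
An \emph{$r$-ary tree code} labels the arcs of a complete $r$-ary tree with letters so that the following holds. If two paths of length $t$ from the root first differ in their $s$-th arc, then their labels differ in at least $\alpha(t-s+1)$ positions.
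\end{definition}

Schulman proved that such codes exist. For completeness we give a short proof, based on the recolouring argument of Lov\'asz \cite{Lov}.

\begin{lemma}\label{code}
There is an $r$-ary tree code of any depth with $\lambda=(4r)^K$ letters.
\end{lemma}

\begin{proof}
Take two distinct nodes at the same depth. If their least common ancestor lies $j$ levels above them and their paths have different labels in $h$ positions, give the pair the weight $\lambda^{\alpha j-h}$. We label the tree level by level, keeping the total weight of the pairs containing any one node at most $1$. This implies $h\ge\alpha j$.

On a new level, give each pair the weight of its parents provisionally, or weight $1$ if the nodes are siblings. The total at each node is less than $2r$. Choose the new letters so as to minimize the provisional weight of all pairs with equal letters. At each node such pairs have total at most $2r/\lambda$, since otherwise changing its letter would improve the choice. The actual weight is the provisional one times $\lambda^\alpha$ for equal letters and times $\lambda^{\alpha-1}$ for different ones. So the total at a node is at most $4r\lambda^{\alpha-1}=1$.
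\end{proof}

Our receivers will get letters together with reliability information, in the manner of Forney \cite{For}.

\begin{definition}
An \emph{estimate of strength $D$} is a pair $(\hat a,w)$, where $\hat a$ is a letter and $0\le w\le D/2$. It assigns the \emph{score} $w$ to $\hat a$ and the score $D-w$ to every other letter. It is \emph{$c$-sound} if the true letter has score at most $c$.
\end{definition}

Below, $c$ is always a number of errors. All scores lie between $w$ and $D-w$, and the scores of two different letters add up to at least $D$. We use two operations.

\emph{Adding.} Suppose we have $c_s$-sound estimates of one letter, with strengths $D_s$. Let $\Phi$ be the sum of their scores and let $D=\sum D_s$. Choose $\hat a$ minimizing $\Phi$ and put $w=\min(\Phi(\hat a),D/2)$. For $a\ne\hat a$ we have $\Phi(a)\ge\max(\Phi(\hat a),D-\Phi(\hat a))\ge D-w$. So $(\hat a,w)$ is a $(\sum c_s)$-sound estimate of strength $D$.

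\emph{Rounding.} Put $u=D/(2K+1)$. Replace $w$ by $u\lfloor w/u\rfloor$ and the strength by $2Ku\ge\alpha D$. No score increases, and now $w$ has only $K+1$ possible values.

Suppose that a sender walks down a tree code, and that the receiver gets a $c_t$-sound estimate of strength $D$ of the $t$-th letter. At time $t$ the receiver \emph{decodes} the path of length $t$ with the least total score, breaking ties by a fixed rule. Call $t$ \emph{clear} if
\[
c_s+\cdots+c_t<\alpha D(t-s+1)/2\qquad\text{for all }1\le s\le t.
\]
The next lemma adapts a standard argument \cite{Sch,BR} to estimates.

\begin{lemma}\label{clear}
At a clear time the decoded path is the true one. If at most $G$ of the times $1,\ldots,t$ are clear, then $c_1+\cdots+c_t\ge\alpha D(t-G)/2$.
\end{lemma}

\begin{proof}
Let $t$ be clear and let a false path first differ from the true one in arc $s$. Their scores on $[s,t]$ add up to at least $\alpha D(t-s+1)$. The true path contributes less than half of this bound, so it has the smaller score.

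For the second claim, scan backwards from $t$. Skip a clear time, and at any other time remove an interval that ends there and violates the inequality. The removed intervals are disjoint and cover at least $t-G$ times.
\end{proof}

\section{Transmission of Letters}

\subsection{Two Processors}

The form of the messages, the code, the weights and the decoding radii in the next proof come from Gupta and Zhang \cite{GZ1}. The conclusion is of the kind called \emph{scaling} in \cite{GZ2}. We replace their random updates by a deterministic motion on a metric tree. Extending the leaves by long paths is a device from \cite{FRPU}.

\begin{lemma}\label{exchange}
For every $b\ge1$ there is a protocol for two processors with inputs in $\{0,1\}^b$ in which each sends $L=O(b^2K^3)$ bits. Each obtains a $c$-sound estimate of strength $\frac23\alpha^2L$ of the other input, where $c$ is the number of errors in both directions together.
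\end{lemma}

\begin{proof}
\emph{The tree.} Take the complete binary tree of depth $b$ with edges of length $4$. Identify its leaves with $\{0,1\}^b$ and attach a half-line to each leaf. For a point $p$ let $\nu(p)$ be the nearest vertex, the deeper one in case of a tie. For a leaf $y$ let $\beta_y(p)$ be the distance from $p$ to the midpoint of the edge above $y$, taken with a minus sign if $\nu(p)=y$. To move \emph{towards} $y$ means to move towards the infinite end of its half-line. Such a move lowers $\beta_y$ by its length, and no move raises $\beta_y$ by more than its length.

Let $a(u,y)$ be the direction from a vertex $u$ towards $y$. It is left, right or up if $u\ne y$, and we write $a(y,y)=*$. At most three directions occur at any vertex. A \emph{message} is a triple $(u,a,v)$, where $u,v$ are vertices and $a$ is a direction at $u$. It answers the question $u$ and asks the question $v$.

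\emph{The code.} Assign to the pairs $(u,v)$ binary words of length $O(bK^2)$ whose relative distances all lie within $1/(2K)$ of $1/2$. By Hoeffding's inequality they can be chosen greedily. Encode $(u,a,v)$ by three copies of the word of $(u,v)$, complementing one copy, selected by $a$. Let $\Lambda$ be the resulting length. We measure distances and errors in units of $\alpha\Lambda/6$ bits. Different messages are then at distance at least $3$, and at least $4$ if they share $(u,v)$.

\emph{The protocol.} Each processor has a pointer, initially at the root. For a receiver with input $x$ and pointer $p$, the \emph{weight} of $(u,a,v)$ is
\[
\omega=\begin{cases}
2&\text{if $u=\nu(p)$ and $v=x$,}\\
1&\text{otherwise, if $u=\nu(p)$ or $a=*$,}\\
0&\text{in all other cases.}
\end{cases}
\]
Its \emph{radius} is $\max(\omega,1)$. The distance between two messages is at least the sum of their radii.

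Suppose that the distance $\delta$ from the received word to some message $(u,a,v)$ is smaller than its radius. This message is unique, and the receiver \emph{accepts} it. It moves $p$ by $\max(\omega-\delta,0)$ towards a leaf $y$ with $a(u,y)=a$. The choice of $y$ does not matter. Indeed, for $a=*$ there is only one choice. For $a\ne*$ and $u=\nu(p)$, all choices lead through the same neighbour of $u$, which is at distance at least $2$ from $p$. The receiver then replies $(v,a(v,x),\nu(p))$, using the new $p$.

If nothing is accepted, the pointer stays and the reply is $(x,*,\nu(p))$. The opening message also has this form. The processors alternate and each sends $M=4bK$ messages, so $L=M\Lambda$.

\emph{One transmission.} Let a sender with input $y$ send a message of weight $\omega$, which suffers $e$ units of errors. Let $\Delta$ be the change of $\beta_y$ at the receiver's pointer, and let $\omega'$ be the weight of the reply for the sender. We claim:
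\begin{enumerate}
\item[(a)] $\Delta\le e-\omega$;
\item[(b)] if $\omega\ge1$ or the pointer moves, then $\Delta\le e-1$;
\item[(c)] if $\omega'=0$, then $e\ge2$ and $\Delta\le e-2$;
\item[(d)] if the new pointer $p$ has $\nu(p)=y$, then $e\ge2-\omega'$.
\end{enumerate}
If the sent message is accepted, then $\Delta=-\max(\omega-e,0)$. If nothing is accepted, then the pointer stays and $e\ge\omega$. If another message, of radius $\rho$, is accepted at distance $\delta$, then $\Delta\le\rho-\delta\le e-\max(\omega,1)$. This proves (a) and (b).

If $\omega'=0$, then a message was accepted whose third entry is neither the receiver's input nor the sender's question. It has radius $1$ and is not the sent message. Hence $e\ge3-\delta>2$ and $\Delta\le1-\delta\le e-2$, which is (c). For (d), note that if $e<1$, then the sent message is accepted and $\omega'=2$. If $e\ge1$, only the case $\omega'=0$ needs proof, and (c) covers it.

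\emph{A message and its reply.} Keep this notation, and let $x$ be the receiver's input. Let the reply suffer $e'$ units of errors and change $\max(\beta_x,0)$ at the sender's pointer by $\Delta'$. Let $\omega''$ be the weight of the message the sender would send next. Then
\begin{equation}\label{step}
\Delta+\Delta'\le e+e'-2+\omega''-\omega.
\end{equation}
By (a), this follows whenever $\Delta'\le e'-2+\omega''$. If the sender's new pointer has $\nu=x$, then $\Delta'\le0$, and we apply (d) to the reply. Otherwise $\Delta'$ is at most the change of $\beta_x$. If $\omega''=0$, we apply (c) to the reply. If $\omega''\ge1$, we apply (b) to it, unless $\omega'=0$ and the sender's pointer stays.

In this last case $\Delta'=0$ and the sender's question was not $x$, so $\omega\le1\le\omega''$. Moreover $\Delta\le e-2$ by (c) for the original message. So (\ref{step}) holds again.

\emph{The estimate.} Sum (\ref{step}) over the $M$ messages of the sender. If it is the second speaker, add an imaginary error-free reply at the end. Just before its first message we have $\beta_y=4b-2$ at the receiver and $\max(\beta_x,0)\le4b$ at the sender. The weights telescope to at most $2$. Hence the errors amount to at least $Q+\beta_y(p)$ units, where $p$ is the receiver's final pointer and $Q=2M-8b=2\alpha M$.

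If $\nu(p)$ is a leaf $\hat y$, the receiver outputs $(\hat y,w)$ with $w=\max(Q+\beta_{\hat y}(p),0)$. This is a sound estimate of strength $2Q$ units, because $y\ne\hat y$ implies $\beta_y(p)\ge-\beta_{\hat y}(p)$. If $\nu(p)$ is not a leaf, then $\beta_y(p)>0$ and any letter with $w=Q$ is sound. Finally, $2Q$ units are $\frac23\alpha^2L$ bits.
\end{proof}

\subsection{Many Processors}

Let $H$ be a multigraph on the processors with $|H|$ edges, each of which is a copy of an available link.

\begin{definition}
An \emph{$(m,d)$-routing} in $H$ consists of $m$ edge-disjoint paths between $P_1$ and $P_i$ for each $i\ne1$. Every path has at most $d$ edges, and every edge lies on at most $d$ of all these paths.
\end{definition}

\begin{lemma}\label{round}
Let $H$ have an $(m,d)$-routing. Suppose that $P_1$ has a letter for all other processors and each of them has a letter for $P_1$. The alphabets may differ and have size at most $2^b$. There is a protocol with $N_0\le|H|(bdK)^{O(1)}$ bits that gives every recipient a rounded estimate of each letter meant for it. All these estimates have the same strength
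\[
D\ge\frac{\alpha^5mN_0}{3|H|}
\]
and are $c$-sound, where $c$ is the total number of errors.
\end{lemma}

\begin{proof}
There are $J=Kd$ steps. In each step we run Lemma~\ref{exchange} once on every edge and round its estimates, to a strength $D_1\ge\frac23\alpha^3L$. Thus $N_0=2|H|JL$.

In each of the first $J-d$ steps, the source of a letter $a$ launches a copy along each of the $m$ paths to each recipient. A copy is a rounded estimate of strength $D_1$, initially $(a,0)$, and it advances one edge per step. The string sent over an edge in one direction has a slot for each path through that edge. So it has $O(d(b+\log K))$ bits. We fix a way of reading any string of this length as a list of legal copies. A processor that obtains the estimate $(\hat X,w')$ of such a string reads the copies $(\hat a,w)$ from $\hat X$ and replaces each $w$ by $\max(w,w')$.

By induction, a copy is sound for the total number of errors in the exchanges it has passed through. If $\hat X$ is wrong, the last exchange had at least $D_1-w'$ errors, and this bounds all scores of the new copy. If $\hat X$ is right, the last exchange had at least $w'$ errors, and no score has grown by more than $w'$.

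The $m(J-d)=\alpha mJ$ copies of one letter that reach one recipient use disjoint sets of exchanges. Adding them and rounding gives a $c$-sound estimate of strength at least $\frac23\alpha^5mJL$.
\end{proof}

We call one execution of this protocol a \emph{round}. For fixed $K$ and $d$, a round takes time polynomial in $|H|$ and $2^b$, including the construction of the codes.

\section{Generalized Ulam's Game}

We recall the game $\game{f,q,l}$ from \cite{Pec}. Carole holds $(x_1,\ldots,x_k)$. Paul has $q$ questions, each asking whether one argument $x_i$ belongs to a set of his choice. Up to $l$ answers may be false. He wins if the answers determine the value of $f$.

A winning strategy in $\game{f,n,0}$ is a binary tree of depth at most $n$. At an internal node $v$ Paul asks whether $x_{i(v)}\in F(v)$, and each leaf carries a value of $f$. Truthful answers define the \emph{true path} and the \emph{true leaf}. We write leaves as $n$-bit strings by padding their paths. We assume that $f$ is not constant.

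\begin{theorem}\label{main}
Let $k\ge2$, $l\ge0$ and $0<\varepsilon\le1/2$. Consider deterministic fixed-order binary protocols on the complete network.
\begin{enumerate}
\item[(i)] If Paul wins $\game{f,n,0}$, then $f$ has a protocol that is proof against $l$ errors and sends at most
\[
(1+\varepsilon)\,3kl+Ckn
\]
bits, where $C=\varepsilon^{-O(1)}$ depends only on $\varepsilon$.
\item[(ii)] If $f$ has a protocol with $N$ bits that is proof against $l$ errors, then Paul wins $\game{f,N,l}$. If moreover, for each $j$, some value of $x_j$ leaves at least three possible values of $f$, then $N\ge k(3l+2)$.
\end{enumerate}
\end{theorem}

With $l=\lceil Cn/\varepsilon\rceil$, part (i) gives a protocol with at most $\varepsilon^{-O(1)}kn$ bits that tolerates the fraction $(1-2\varepsilon)/(3k)$ of errors. By (ii), no protocol for $x_1+\cdots+x_k\bmod3$, with $x_i\in\{0,1,2\}$, tolerates the fraction $1/(3k)$. The order of the term $Ckn$ is also optimal, since $f=x_1\in\{0,1\}^n$ requires $(k-1)n$ bits even without noise.

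Now let the links form a connected undirected graph $\Gamma$, each link being usable in both directions. Let $\kappa(\Gamma)$ be the least total weight of a nonnegative weighting of the links in which every cut has weight at least $1$.

\begin{theorem}\label{net}
Consider deterministic fixed-order binary protocols on $\Gamma$, and let $\varepsilon>0$. If Paul wins $\game{f,n,0}$, then for every $l$ the function $f$ has a protocol that is proof against $l$ errors and sends at most
\[
(1+\varepsilon)\,6\kappa(\Gamma)\,l+C(\Gamma,\varepsilon)\,n
\]
bits. For the sum modulo $3$, at least $(6l+4)\kappa(\Gamma)$ bits are necessary.
\end{theorem}

Thus the threshold of $\Gamma$ is $1/(6\kappa(\Gamma))$. This equals $1/(3k)$ for every Hamiltonian graph and $1/(6k-6)$ for every tree.

\begin{theorem}\label{fast}
Fix $\varepsilon$. Suppose that the processors can look up the node of the strategy reached by a given sequence of answers, and that $P_{i(v)}$ can test whether $x_{i(v)}\in F(v)$, both at unit cost. Then Theorem~\ref{main}(i), with $O(kn^5)$ in place of $Ckn$, holds with a protocol that runs in time polynomial in $n$, $k$ and $l$.
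\end{theorem}

\subsection{Converting Protocol into Winning Strategy}

The first claim of Theorem~\ref{main}(ii) is Peczarski's \cite{Pec}. Paul asks for each transmitted bit and treats the answer as the bit received, so lies correspond to errors. To see that the answers determine $f$, note that the number of lies under an input is a sum of $k$ terms, the $i$-th depending only on $x_i$. Fix an input $x^*$ that minimizes every term. Any input with at most $l$ lies can be changed into $x^*$ one coordinate at a time without exceeding $l$ lies. Each change is invisible to some processor, so it preserves $f$.

The lower bounds use Berlekamp's attack \cite{Ber}, applied to two parties in \cite{EGH}. As in \cite{HS}, we attack a cut.

\begin{lemma}\label{cut}
Let $U$ be a nonempty set of processors. Suppose that three inputs agree on $U$ and give three different values of $f$. Then a protocol that is proof against $l$ errors sends at least $3l+2$ bits into $U$ from outside.
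\end{lemma}

\begin{proof}
Run the protocol on the three inputs side by side, corrupting only bits that enter $U$. At first deliver the majority of the three bits in all runs. Each bit then causes an error in at most one run. Suppose that one run reaches $l+1$ errors, while the others have $e_1,e_2\le l$. By then at least $l+1+e_1+e_2$ bits have entered $U$. Drop that run. The other two can be given equal bits at least $2l-e_1-e_2$ more times without exceeding $l$ errors in either. So if at most $3l+1$ bits enter $U$, two runs with at most $l$ errors look the same to $U$, a contradiction.
\end{proof}

Summing over the sets $U=\{P_j\}$ completes Theorem~\ref{main}(ii). For the sum modulo $3$ the lemma applies to both sides of every cut. Weighting each link by the number of bits it carries, divided by $6l+4$, gives the lower bound in Theorem~\ref{net}. The attack also works when senders have noiseless feedback.

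\subsection{Converting Winning Strategy into Protocol}

Fix a strategy of depth at most $n$ and a multigraph $H$ with an $(m,d)$-routing. The protocol has $K$ \emph{epochs} of $E$ rounds each, where
\begin{equation}\label{epoch}
E\ge n+\lceil\log_2(l+1)\rceil.
\end{equation}
Put $R=KE$. Processor $P_1$ plays Paul, and every $P_i$ plays \emph{witness} $i$. In each round Paul and each witness take one step in a tree code from Lemma~\ref{code}. We call the chosen arc a \emph{symbol} and its label a \emph{letter}. Paul's letter goes to all witnesses, and their letters go to him, by Lemma~\ref{round}. Between Paul and witness $1$ a letter $a$ is passed internally, as the estimate $(a,0)$.

Paul keeps a \emph{list} of internal nodes of the strategy, which initially contains only the root, at position $0$. Each later entry is a child of an earlier one. If it is child $a\in\{0,1\}$ of the entry $g$ positions before it, its \emph{description} is the string $1^g0a$. Paul also keeps a queue of bits, initially empty, and a number of \emph{credits} for each node, initially zero. Growing a subtree by backward pointers is an idea of Braverman and Rao \cite{BR}. The credits keep false nodes from flooding the queue.

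A round consists of three actions.
\begin{enumerate}
\item Paul removes the first $3K^2$ bits from the queue, or all of them if there are fewer. His symbol is this string together with one \emph{report bit}, defined below. The symbol of a witness is its \emph{record} of the previous round, or a fixed symbol in round $1$. The letters are transmitted.

\item Witness $i$ decodes all of Paul's symbols and concatenates the queue strings in them. It reads the longest valid sequence of descriptions from the start and so obtains a list. It selects the first $K$ nodes $v$ of this list that have $i(v)=i$ and that it has not yet answered, or all of them if there are fewer. It \emph{answers} them truthfully. Its record consists of its estimate of Paul's current letter and these answers, padded to $K$ bits.

\item Paul decodes the symbols of all witnesses. The records of a witness determine which nodes it answered and how, so Paul obtains a set of presumed answers. He follows them from the root until he meets a leaf, an unlisted node or a node with no answer. If he stops at an unlisted internal node $z$, he gives it one credit. Let $g$ be the distance from the position of its parent to the first free position of the list. If $z$ now has at least $g/K$ credits, he appends $z$ to the list and its description to the queue.
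\end{enumerate}

A \emph{run} is an input together with a set of inverted transmissions. The \emph{view} of a processor is its input and the bits it has received. After each epoch but the last, Paul considers all runs of the rounds so far that give $P_1$ its actual view. He picks one with the fewest errors. His \emph{report} consists of its true leaf and its number of errors, capped at $l$. By (\ref{epoch}) the report fits into the report bits of the next epoch. Unused report bits are zero.

Paul has $2^{O(K^2)}$ symbols and hence $2^{O(K^3)}$ letters. As estimates are rounded, a witness has $2^{O(K^3)}$ symbols and $2^{O(K^4)}$ letters. So a round has $N_0\le|H|(dK)^{O(1)}$ bits, whatever $n$ and $l$ are.

Let $c_t$ be the number of errors in round $t$. All estimates of that round are $c_t$-sound and have strength $D$. By Lemma~\ref{clear}, in a clear round all decodings are correct at once.

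\begin{lemma}\label{progress}
If some internal node of the true path is unanswered at the start of round $t$, then at most $5E$ of the rounds $1,\ldots,t$ are clear.
\end{lemma}

\begin{proof}
Take a clear round among them. Let $z$ be the first node of the true path that, at the start of this round, is not both listed and answered. It is an internal node. There are three cases.

\emph{The node $z$ is unlisted.} Paul knows all earlier answers, so $z$ gets a credit. For each node of the true path that ever gets a credit, let $g(z)$ be the value of $g$ at its last credit. The value of $g$ for a given node never decreases, so the node gets at most $1+g(z)/K$ credits. All these nodes have listed parents, and all but possibly the last become listed. So their numbers $g(z)$ telescope to at most $R$. This case occurs at most $n+E$ times.

\emph{The node $z$ is listed and action 1 leaves the queue nonempty.} Then $3K^2$ bits were removed. A description has length $g+2\le3g$, which is at most $3K$ times the credits of its node. There are at most $R$ credits in total. So at most $3KR$ bits ever enter the queue, and this case occurs at most $E$ times.

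\emph{The node $z$ is listed and action 1 leaves the queue empty.} Then witness $i(z)$ sees the actual list. It answers either $z$ or $K$ other listed nodes not answered before. The first happens at most $n$ times. The second happens at most $E$ times for all witnesses together, since at most $R$ nodes are listed before round $R$.

The total is at most $2n+3E\le5E$.
\end{proof}

\begin{lemma}\label{paul}
Suppose that two runs have different true leaves and give $P_1$ the same view during the first $\tau\ge1$ rounds. Then together they have at least $\alpha D(\tau-5E)$ errors in these rounds.
\end{lemma}

\begin{proof}
Let $v$ be the node where the true paths part. Let $s\ge2$ be the first round in which the symbols of witness $i(v)$ differ between the runs. Put $s=\tau+1$ if there is none up to $\tau$. This witness would answer $v$ differently in the two runs, and its records up to round $s-2$ agree. So in both runs $v$ is unanswered at the start of round $s-1$. By Lemmas \ref{progress} and~\ref{clear}, the runs together have at least $\alpha D(s-1-5E)$ errors before round $s$.

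The letters of this witness differ in at least $\alpha(\tau-s+1)$ of the rounds $s,\ldots,\tau$. In each such round Paul holds the same estimate in both runs, and it is sound in both. So the two runs together have at least $D$ errors in that round. Adding the two bounds proves the lemma.
\end{proof}

The reports extend this bound from Paul to everybody.

\begin{lemma}\label{all}
Let $2l<\alpha D(K-7)E$. If two runs, each with at most $l$ errors, give some $P_j$ the same final view, then they have the same true leaf.
\end{lemma}

\begin{proof}
Suppose that the leaves differ. Let $s$ be the first round in which Paul's symbols differ, or $R+1$ if there is none. Witness $j$ has the same estimates in both runs. As in the previous proof, the runs together have at least $\alpha D(R-s+1)$ errors from round $s$ on. If $s\le2E$, this already exceeds $2l$.

Otherwise let $\tau$ be the largest multiple of $E$ with $\tau+E\le s-1$. Then $\tau\ge E$ and $\tau\ge s-2E$. The report made after round $\tau$ was sent in full before round $s$. So it is the same pair $(y,\mu)$ in both runs. The cap does not affect $\mu$, and each run has at least $\mu$ errors in the first $\tau$ rounds.

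One of the two runs has a true leaf other than $y$. Apply Lemma~\ref{paul} to this run and the run that Paul picked in it. It follows that this run has at least $\alpha D(\tau-5E)-\mu$ errors in the first $\tau$ rounds. The other of our two runs has at least $\mu$ there. Since $\tau<s$, we get
\[
2l\ge\alpha D(\tau-5E)+\alpha D(R-s+1)\ge\alpha D(K-7)E,
\]
a contradiction.
\end{proof}

Let $E$ be the least integer that satisfies (\ref{epoch}) and the hypothesis of Lemma~\ref{all}. At the end, each processor finds a run with at most $l$ errors that agrees with its view and outputs the value at the true leaf of that run. By Lemma~\ref{all} the protocol is proof against $l$ errors. Its length is
\[
N=KEN_0\le\frac{6|H|}{m}\cdot\frac{l}{\alpha^6(1-7/K)}
+KN_0\bigl(n+\log_2(l+1)+2\bigr).
\]
Write $KN_0=|H|A$, so that $A\le(dK)^{O(1)}$. Since $A\log_2(l+1)\le2A\sqrt l\le l/(mK)+mKA^2$, we obtain
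\begin{equation}\label{length}
N\le\bigl(1+O(1/K)\bigr)\frac{6|H|}{m}\,l+|H|(mdK)^{O(1)}n
\end{equation}
with absolute constants. It remains to choose $H$.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Divide $P_2,\ldots,P_k$ into $\lceil(k-1)/K\rceil$ groups of size at most $K$. Join each group together with $P_1$ into a cycle; a group of size one gives a double edge. Each $P_i$ uses the two arcs of its cycle that lead to $P_1$. This is a $(2,K)$-routing, and
\[
|H|=k-1+\lceil(k-1)/K\rceil\le(1+1/K)k.
\]
Apply (\ref{length}) with $K$ a sufficiently large multiple of $\lceil1/\varepsilon\rceil$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{net}]
The linear program defining $\kappa(\Gamma)$ has a rational optimal solution. Multiply it by a common denominator $m$ and use the results as edge multiplicities. This gives an $m$-edge-connected multigraph with $|H|=m\kappa(\Gamma)$. By Menger's theorem it has an $(m,d)$-routing, with $d$ depending only on $\Gamma$. Apply (\ref{length}).
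\end{proof}

\subsection{Polynomial-Time Protocol}

We prove Theorem~\ref{fast} by sending whole states instead of tree code letters. We keep the multigraph used for Theorem~\ref{main}(i). Constants may now depend on $K$.

First we transmit strings of $B$ bits. Encode them by a Reed--Solomon code of length $M=KB$ and distance at least $\alpha M$, over a field of size at most $2M$. Send each coordinate in $r$ rounds and add its $r$ estimates. We call these $rM$ rounds a \emph{phase}. The total scores of two different codewords add up to at least $\alpha rMD$. If some codeword has total score below half of this bound, Forney's generalized minimum distance decoding \cite{For} finds it in polynomial time. Output its message with its score as $w$. If there is none, output any message with $w=\alpha rMD/2$.

After rounding we have estimates of strength $D'\ge\alpha^2rMD$. They are $c_t$-sound, where $c_t$ now counts the errors in phase $t$. A malformed string may be replaced by any legal one without harming soundness.

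The protocol has $R=K(2n+3)$ phases. Paul keeps a set $Z$ of nodes, initially empty, and in phase $t$ he forms an estimate $e_t$ of the true leaf, of strength $D'$. In that phase he sends $Z$ and his \emph{history} $(e_1,\ldots,e_{t-1})$. Each witness sends all nodes it has answered so far, with the answers. It then answers all its nodes in the set it received.

Paul follows the received answers from the root. If he reaches a leaf $\hat y$, he puts $e_t=(\hat y,w)$, where $w$ is the largest second entry among his $k$ estimates of this phase. If he is stuck at a node $z$, he adds $z$ to $Z$ and lets $e_t$ be a fixed leaf with $w=D'/2$. The set $Z$ has at most $R$ nodes and a witness answers at most $R^2$. So $B=O(n^3)$ suffices.

If Paul reaches a leaf, then $e_t$ is $c_t$-sound: always $c_t\ge w$, and a false leaf requires a wrongly received string, which forces $c_t\ge D'-w$. If he is stuck, then $e_t$ is $c_t$-sound unless $c_t<D'/2$. In that case all strings of the phase arrive correctly, so $z$ is the first unanswered node of the true path. It either enters $Z$ for the first time or gets answered in this phase. Hence at most $2n$ of the $e_t$ are unsound, each by at most $D'/2$.

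Now consider $P_j$. Dropping $Z$ from what it receives, it has a $c_t$-sound estimate $(\hat h_t,w_t)$ of the history sent in phase $t$. Let $\varphi_t$ be its score function, and let $\psi_e$ be the score function of an estimate $e$. Call $h=(e'_1,\ldots,e'_s)$ a \emph{candidate} if it is a prefix of some $\hat h_t$. For a leaf $y$ put
\[
S(y,h)=\sum_{t=1}^{s}\max\bigl(\psi_{e'_t}(y),\,\varphi_t(e'_1,\ldots,e'_{t-1})\bigr)
+\sum_{t=s+2}^{R}(D'-w_t).
\]
Let $y^*$ be the true leaf and let $h^*$ be the longest candidate that is a prefix of the true history. For this candidate, $\hat h_t$ is wrong at every index of the second sum. Hence $S(y^*,h^*)\le l+nD'$.

On the other hand, $S(y,h)+S(y',h')\ge(R-3)D'$ whenever $y\ne y'$. To see this, let $s_0$ be the length of the common prefix of $h$ and $h'$. Discard the index $s_0+1$ and the index omitted from each of the two expressions. For $t\le s_0$ the two terms add up to at least $D'$ because of $\psi$. For each remaining $t$, either the terms bound $\varphi_t$ at two different arguments, or one is $D'-w_t$ and the other is at least $w_t$.

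Choose the least $r\ge1$ with $2l<\alpha RD'=(R-2n-3)D'$. Then every pair with $S\le l+nD'$ has the leaf $y^*$. Moreover $y^*$ is named in $h^*$, since otherwise all $R-1$ terms of $S(y^*,h^*)$ would be at least $D'/2$. So $P_j$ finds $y^*$ by minimizing $S$ over the polynomially many candidates and the leaves named in them.

The number of bits is
\[
RrMN_0\le\alpha^{-8}\,3|H|\,l+RMN_0=\bigl(1+O(1/K)\bigr)3kl+O\bigl(kn^4\log^2(n+1)\bigr),
\]
where the constant in $O(1/K)$ is absolute. The letters sent in a round have $O(\log(n+1))$ bits, so rounds take polynomial time. This proves Theorem~\ref{fast}.\qed

\section{Conclusions}

With a fixed order of transmissions, $k$ processors on a complete binary network can tolerate every fraction of errors below $1/(3k)$, and in general no more. Since the lower bound allows noiseless feedback, the absence of feedback costs nothing in the threshold.

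The two parts of Theorem~\ref{main} together give, for each fixed $k$, strategies with $O(n)$ questions that tolerate any fixed fraction of lies below $1/(3k)$. This is the kind of strategy conjectured in \cite{Pec}, though we do not claim that this fraction is optimal for the game. It must depend on $k$: to be sure of the parity of $k$ bits after truthful answers, Paul has to ask about each bit $l+1$ times.

We have not obtained polynomial time and length $O(kn)$ together. The recent explicit tree codes \cite{DO,Wang} may help here. Our arguments also leave open the binary threshold for directed networks, because Lemma~\ref{exchange} uses both directions of a link, and for protocols whose order of transmissions reacts to the noise.

\end{document}
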